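# Approximate balancing of acyclic networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The imbalance of a directed acyclic network is the largest difference between the lengths of two paths with the same endpoints. We ask how small it can be made in polynomial time by adding integer buffers to the arcs, subject to upper bounds which may forbid buffers on some arcs. For rooted networks, reaching imbalance 0 is known to be a network flow problem. We show that if an arbitrary acyclic network with $n$ vertices can be balanced, then imbalance $O(\log^2 n)$ can be reached at no greater cost, while reaching $c\log n$ is NP-hard for some constant $c>0$. One unit of tolerance changes the answer exponentially. If imbalance 1 is attainable, then $O(\sqrt n\log n)$ can be reached, but $n^{c}$ is NP-hard for some $c>0$. Even in rooted networks, $2^{\log^{1-\varepsilon}n}$ is NP-hard for every $\varepsilon>0$. Finally, we solve the weighted min-max buffer assignment problem on rooted networks in strongly polynomial time, with rounding counted as one operation. This answers a question of Boros, Hammer, Hartmann and Shamir.

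## 1. Introduction

Let $G=(V,E)$ be a directed acyclic graph with $n$ vertices and $m$ arcs. Each arc $e$ has a nonnegative integer length $w_e$, a nonnegative rational cost $q_e$, and an upper bound $u_e\in\{0,1,\dots,\infty\}$. An *assignment* is an integer vector $x$ of buffers with $0\le x\le u$. Its *cost* is $\sum_e q_ex_e$. Its *imbalance* is the largest difference in length, with respect to $w+x$, between two *parallel* paths, that is, paths with the same endpoints. The problem is to find a cheap assignment whose imbalance does not exceed a given *tolerance* $\delta$. An assignment of imbalance 0 is *balanced*.

The problem comes from the pipelining of data flow networks. The imbalance measures how far apart in time two signals derived from one input can reach a processor, and so it limits the rate at which inputs can be fed in. A systolic machine needs imbalance 0. Wave pipelined circuits, and circuits with both short and long path constraints, only need the arrivals to fall within a window [11, 13].

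Most of what is known concerns $\delta=0$ in a *rooted* network, one with a single source or a single sink. Chang and Lee [6] treated this case by integer programming, and Boros, Hammer and Shamir [5] reduced it to minimum cost flow. Boros, Hammer, Hartmann and Shamir [4] added costs and upper bounds, and proved that a fractional solution can be rounded without loss of balance. For nonrooted networks they replaced balance by the stronger requirement of *time consistency*, under which all lengths are differences of vertex potentials. All these results rest on such potentials. Without a root, or with a positive tolerance, potentials need not exist. The fractional problem is still a linear program, but we know of no earlier approximation guarantee or inapproximability bound for the integer problem.

We remove both restrictions, with the following results.

- In any acyclic network, fractional buffers of imbalance $\delta$ can be rounded so that every path length changes by $O(\log^2n+\sqrt{\delta n}\log n)$. Each term is best possible up to a factor $O(\log n)$.
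- If a balanced assignment exists, one of imbalance $O(\log^2n)$ and no greater cost can be found in polynomial time. Reaching imbalance $c\log n$ is NP-hard. With unit costs and no upper bounds, the minimum cost of balancing is NP-hard to approximate within $n^{1-\varepsilon}$.
- If an assignment of imbalance at most 1 exists, one of imbalance $O(\sqrt n\log n)$ and at most twice the cost can be found in polynomial time. Reaching imbalance $n^c$ is NP-hard, at any cost.
- With tolerance 1, reaching imbalance $2^{\log^{1-\varepsilon}n}$ is NP-hard even in rooted networks.
- The largest weighted buffer in a balanced rooted network can be minimized in strongly polynomial time, with rounding counted as one operation. This was left open in [4].

Here $c$ denotes positive absolute constants, and $\varepsilon>0$ is arbitrary. Except where stated otherwise, the hardness results use arcs on which buffers are forbidden.

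Section 2 contains the rounding theorem and the algorithm. Section 3 encodes linear equations in nonrooted networks and proves the logarithmic lower bound. Section 4 proves the polynomial lower bound for tolerance 1, and Section 5 treats rooted networks. Section 6 solves the weighted min-max problem, and Section 7 lists the remaining gaps.

Logarithms are to base 2. An arc is *fixed* if $u_e=0$, and *free* if $w_e=0$ and $u_e=\infty$.

## 2. Rounding fractional buffers

A *fractional assignment* is a rational vector $x$ with $0\le x\le u$. Any two parallel paths can be extended to a common sink. Hence a cheapest fractional assignment of imbalance at most $\delta$ is given by the linear program

$$
\begin{aligned}
\min\quad&\sum_{(i,j)\in E}q_{ij}x_{ij},\\
\text{s.t.}\quad&d^-_{ir}-d^-_{jr}\le w_{ij}+x_{ij}\le d^+_{ir}-d^+_{jr},\\
&d^+_{vr}-d^-_{vr}\le\delta,\qquad d^-_{rr}=d^+_{rr}=0,\qquad 0\le x\le u.
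\end{aligned}\tag{2.1}
$$

Here $r$ ranges over the sinks, and $v$ and $(i,j)$ range over the vertices and arcs from which $r$ can be reached.

In a rooted network with $\delta=0$, one rounds the distances to the root [4, Lemma 5.2]. In general we let each vertex measure its distance to a sink of its own, chosen so that it seldom changes along a path. The choice is a variant of Cohen's least-element sampling [7]. Let $s$ be the number of sinks, and put

$$\lambda=\lceil\log 4n\rceil,\qquad k=\min\{s,\ 4\lambda(1+\lfloor\log s\rfloor)\}=O(\log^2n).$$

By reversing all arcs if necessary, we may assume that there are no more sinks than sources. Thus $k=1$ for rooted networks.

**Lemma 2.1.** *In polynomial time one can choose for every vertex $v$ a sink $r(v)$ reachable from $v$, so that $r$ changes at most $k-1$ times along any path.*

**Proof.** Order the sinks, and let $T_v$ be the set of sinks reachable from $v$. These sets decrease along a path. Taking the first element of $T_v$ therefore gives at most $s-1$ changes.

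For the other bound, say that $v$ has *level* $j$ if $2^j\le|T_v|<2^{j+1}$. Form a set $R_j$ by taking each sink independently with probability $\min\{1,\lambda2^{-j}\}$. For $v$ of level $j$, the count $X_v=|R_j\cap T_v|$ satisfies

$$\Pr[X_v=0]\le2^{-\lambda},\qquad \mathbb E\,2^{X_v}\le e^{2\lambda}\le2^{3\lambda}.$$

So the sum of $[X_v=0]+2^{X_v-4\lambda}$ over the vertices of level $j$ has expectation at most $1/2$. Its conditional expectations are sums of explicit products. Deciding the sinks one at a time, we find a set $R_j$ for which the sum is below 1. Then $1\le X_v<4\lambda$ for every $v$ of level $j$.

Let $r(v)$ be the first element of $R_j\cap T_v$. On a path, the vertices of level $j$ are consecutive. If $v$ is the first of them, their values of $r$ form a nondecreasing sequence in $R_j\cap T_v$. There are at most $1+\lfloor\log s\rfloor$ levels, and the lemma follows. □

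**Theorem 2.2.** *Let $x$ be a fractional assignment of imbalance at most $\delta$. In polynomial time one can find an assignment $x'$ with $\lfloor x_e\rfloor\le x'_e\le\lceil x_e\rceil$ for every arc $e$, and*

$$\Bigl|\sum_{e\in P}(x'_e-x_e)\Bigr|\le2k+9\sqrt{k\delta n}\qquad\text{for every path }P.$$

*The cost of $x'$ is at most twice that of $x$. If $\delta=0$, it is at most that of $x$.*

**Proof.** Let $d_v$ and $d_v+\sigma_v$ be the shortest and longest distances from $v$ to $r(v)$ with respect to $w+x$. Thus $0\le\sigma_v\le\delta$. For $\theta\in[0,1)$ put

$$x^\theta_{ij}=\lfloor d_j+\theta+x_{ij}\rfloor-\lfloor d_j+\theta\rfloor.\tag{2.2}$$

This is $\lfloor x_{ij}\rfloor$ or $\lceil x_{ij}\rceil$, and its average over $\theta$ is $x_{ij}$.

Choose a rational $\tau$ between $\frac12\sqrt{k\delta/n}$ and $\sqrt{k\delta/n}$. Call a vertex $i$ *critical* if $\lfloor d_i+\theta+\tau\rfloor\ne\lfloor d_i+\theta\rfloor$, and call $\theta$ *good* if at most $2n\tau$ vertices are critical. Each vertex is critical for a set of $\theta$ of measure at most $\tau$. Hence the good values have measure at least $1/2$, and all values are good if $\delta=0$.

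Let $x'$ be the cheapest $x^\theta$ with $\theta$ good. The cost bounds follow by averaging. Only $O(m+n)$ intervals of values of $\theta$ need to be examined.

For an arc $(i,j)$ with $r(i)=r(j)$, define its *excess* by $\epsilon_{ij}=w_{ij}+x_{ij}+d_j-d_i$. The inequalities for shortest and longest distances give

$$0\le\epsilon_{ij}\le\sigma_i-\sigma_j.$$

By Lemma 2.1, the excesses along a path sum to at most $k\delta$. Call $(i,j)$ *regular* if $r(i)=r(j)$, $\epsilon_{ij}\le\tau$, and $i$ is not critical. For a regular arc,

$$w_{ij}+x'_{ij}=\lfloor d_i+\epsilon_{ij}+\theta\rfloor-\lfloor d_j+\theta\rfloor=\lfloor d_i+\theta\rfloor-\lfloor d_j+\theta\rfloor.$$

These values telescope. So the length of a run of regular arcs changes by at most 1 plus the sum of its excesses.

A path contains $I\le k-1+k\delta/\tau+2n\tau$ irregular arcs, where $k\delta/\tau$ is read as 0 if $\delta=0$. Each of them changes by less than 1. The remaining arcs form at most $I+1$ runs, of total excess at most $n\tau$. The length of the path therefore changes by at most

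$$2I+1+n\tau\le2k+2k\delta/\tau+5n\tau\le2k+9\sqrt{k\delta n}.\qquad\square$$

The whole procedure, and the guarantee which Theorem 2.2 gives for it, are as follows.

**algorithm** Approximate Balancing;
**begin**

1. Solve (2.1), obtaining $x$.
2. Choose the sinks $r(v)$ by Lemma 2.1, and compute the distances $d_v$.
3. Output the cheapest vector (2.2) for which $\theta$ is good.

**end**

**Corollary 2.3.** *Suppose that an acyclic network has an assignment of imbalance at most $\delta$ and cost $C$. Then the algorithm finds in polynomial time an assignment of imbalance at most $\delta+4k+18\sqrt{k\delta n}$ and cost at most $2C$. If $\delta=0$, the imbalance is $O(\log^2n)$ and the cost is at most $C$.*

The square root in Theorem 2.2 cannot be avoided. We show this with a construction which is needed again later. A *zigzag* of width $M$ from $p$ to $p'$ has new vertices $a_0,\dots,a_M$ and $b_1,\dots,b_M$. It has fixed arcs $(a_{t-1},b_t)$ and $(a_t,b_t)$ of length 0, *entrance* arcs $(p,a_t)$, and *exit* arcs $(b_t,p')$. Entrance and exit arcs are free unless stated otherwise. Two properties are immediate.

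(Z1) If all paths from $p$ to $p'$ have equal lengths, then so do all entrance arcs.

(Z2) For $\Delta\ge0$, give $(p,a_t)$ length $t\Delta/M$ and $(b_t,p')$ length $\Delta-t\Delta/M$. Then every path from $p$ to $p'$ through the zigzag has length $\Delta$ or $\Delta-\Delta/M$.

**Proposition 2.4.** *For all positive integers $N$ and $M$ there is a rooted network with a fractional assignment of imbalance $\delta=N/M$, in which every assignment has imbalance at least $N\ge\sqrt{\delta n/5}$.*

**Proof.** Put $N$ zigzags of width $M$ in series, so that $n\le5NM$. In each, fix the entrance arc to $a_0$ at length 0 and the one to $a_M$ at length 1. Property (Z2) with $\Delta=1$ gives the fractional assignment. By (Z1), under any integer assignment each zigzag has two paths whose lengths differ by at least 1. These differences add. □

## 3. Exact balancing of nonrooted networks

Without a root, balance can force two distant arcs to have the same length. Start with disjoint acyclic networks, called *modules*. A *link* between arcs $(a,b)$ and $(a',b')$ of different modules consists of a new source $s$, a new sink $t$, and fixed arcs $(s,a),(s,a'),(b,t),(b',t)$ of length 0. We require that two modules are joined by at most one link, and that a linked arc has no parallel path in its module.

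**Lemma 3.1.** *If every module has imbalance at most $\delta$, and linked arcs have equal lengths, then the whole network has imbalance at most $\delta$.*

**Proof.** Link vertices are sources or sinks, so each nontrivial path meets exactly one module. A link vertex has at most one neighbor in any module. Hence two parallel paths which meet the same module enter it at the same vertex and leave it at the same vertex, and their lengths differ by at most $\delta$. If they meet different modules, their endpoints belong to the unique link between these modules. They are then the two paths of that link. □

Consider a system $\mathcal E$ of equations $\sum_{j\in C}z_j=1$, one for each set $C$ of a given family. For a positive integer $M$, define a network $H(\mathcal E,M)$ as follows.

- Each variable $z_j$ has a module consisting of one free arc $e_j$.
- Each equation $C$ has a module consisting of two parallel paths. One is a fixed arc of length $M$. The other consists of a fixed arc of length 0, then free arcs $e_{Cj}$ for $j\in C$, then a fixed arc of length 0.
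- The arc $e_{Cj}$ is linked to $e_j$.

If $z\ge0$ solves $\mathcal E$, then giving $e_j$ and all $e_{Cj}$ length $Mz_j$ balances the network, by Lemma 3.1.

We refer to the links and the equation modules as *tests*. Test $i$ has its own source $s_i$, its own sink $t_i$, and two paths between them. It is *violated* if these paths differ in length. The next construction makes many violations add up along one pair of paths.

Let $H=H(\mathcal E,1)$. Give test $i$ a color $\chi(i)\in\mathbb Z_g$, so that tests whose sinks have a common ancestor get different colors. The network $H^L$ consists of copies $H(\ell,\xi)$ of $H$, for $1\le\ell\le L$ and $\xi\in\mathbb Z_g^L$. For $\ell<L$, a fixed arc of length 0 joins $t_i$ in $H(\ell,\xi)$ to $s_i$ in $H(\ell+1,\xi')$. Here $\xi'$ is obtained by adding $\chi(i)$ to coordinate $\ell$ of $\xi$.

**Lemma 3.2.** (a) *A balanced fractional assignment of $H$, used in every copy, balances $H^L$.*

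(b) *If every assignment of $H$ violates at least a fraction $\gamma$ of the tests, then every assignment of $H^L$ has imbalance at least $\gamma L$.*

**Proof.** (a) The endpoints of a path determine the color of the sink at which it leaves each layer. Two parallel paths thus leave their first copy at sinks which have the same color and a common ancestor. These sinks coincide. By induction, the paths use the same arcs between all layers, and inside each copy their lengths agree.

(b) The arcs between layers partition the tests of all copies into chains of $L$ tests. Some chain contains at least $\gamma L$ violated tests. Follow it once by the longer path of each test, and once by the shorter. Since lengths are integers, the difference is at least $\gamma L$. □

Apply the lemma to the system $z_1+z_2=z_2+z_3=z_1+z_3=1$. We obtain networks with a balanced fractional assignment in which every assignment has imbalance $\Omega(\log n)$. So the first term in Theorem 2.2 must be at least logarithmic. The same obstacle is present when an integer solution exists.

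**Theorem 3.3.** *There is a constant $c>0$ for which it is NP-hard to distinguish acyclic networks having a balanced assignment from those in which every assignment has imbalance at least $c\log n$. This holds when all lengths are 0 or 1 and every arc is fixed or free.*

**Proof.** We use the following form of the PCP theorem [9]. For some $\gamma_0>0$, given a 3CNF formula in which each variable occurs in five clauses, it is NP-hard to tell whether it is satisfiable or every truth assignment violates at least a fraction $\gamma_0$ of the clauses.

Take a variable $z_v$ for each Boolean variable $v$. Take a variable $z_{A\beta}$ for each clause $A$ and each satisfying assignment $\beta$ of its variables. The equations of clause $A$ are

$$\sum_\beta z_{A\beta}=1,\qquad z_v+\sum_{\beta:\,\beta(v)=\text{true}}z_{A\beta}=1\quad(v\text{ in }A).$$

If the formula is satisfiable, this system has a 0–1 solution, and $H$ has a balanced assignment.

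Conversely, take any assignment of $H$. Let $z$ be the vector of lengths of the arcs $e_j$, and declare $v$ true if $z_v=0$. If no test belonging to the equations of $A$ is violated, these equations hold, and $A$ is satisfied. Each test belongs to one clause, and each clause has a bounded number of tests. So in the negative case a constant fraction $\gamma$ of the tests is violated.

The network $H$ has bounded degree and depth, so greedy coloring uses $g=O(1)$ colors. For $L=\lceil\log|V(H)|\rceil$, the network $H^L$ has polynomial size $n$, and $L=\Omega(\log n)$. Now apply Lemma 3.2. □

Fixed arcs can be traded for costs. This settles the original path formulation of the buffer assignment problem [4, (2.1)] on nonrooted networks. There is no conflict with [4, Theorem 3.2], which concerns time consistency.

**Corollary 3.4.** *Assume $\mathrm P\ne\mathrm{NP}$, and consider networks with unit costs and no upper bounds. For every $0<\varepsilon<1$ there is $c_\varepsilon>0$ such that no polynomial algorithm always finds an assignment of imbalance below $c_\varepsilon\log n$ and cost at most $n^{1-\varepsilon}$ times the minimum cost of a balanced assignment.*

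**Proof.** Let $G$ be a network from Theorem 3.3, with $n_0$ vertices and arcs in total, and put $R=n_0^{\lceil3/\varepsilon\rceil}$. Replace each fixed arc by $R$ parallel two-arc paths of the same length, and drop all upper bounds. The new network has $n\le n_0R$ vertices.

In the positive case it can be balanced at cost at most $n_0$. The algorithm would then return an assignment of cost at most $n^{1-\varepsilon}n_0<R$. Such an assignment leaves some copy of each fixed arc unbuffered, so it induces an assignment of $G$ with no larger imbalance. For small enough $c_\varepsilon$ this imbalance is below $c\log|V(G)|$, which is impossible in the negative case. □

## 4. Balancing with tolerance one

By (Z2), one unit of imbalance lets the entrance arcs of a zigzag differ by as much as $M$. A series of zigzags can therefore count the large variables in a solution of $\mathcal E$. To exploit this, we need systems for which sparse approximate solutions are hard to find.

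The classical bounds for sparse solutions of linear systems are of order $2^{\log^{1-\varepsilon}n}$ [1]. The next lemma gives a polynomial gap directly from 3SAT, without the PCP theorem. It applies the consistency equations of Sherali and Adams [12] to polynomial fingerprints. Short lists of locally consistent assignments were used for constant gaps by Barto and Kozik [3]. As far as we recall, indicator variables for the values of a Reed–Solomon encoding also underlie a PCP-free hardness proof for the closest vector problem, announced by OpenAI in 2026.

**Lemma 4.1.** *Given a 3CNF formula $\varphi$ and a positive integer $K$, one can construct, in time polynomial in $|\varphi|$ and $K$, a system $\mathcal E$ as in Section 3, disjoint blocks of its variables, and a number $\eta>0$, with the following properties. The reciprocal $1/\eta$ is a polynomially bounded integer, and:*

(a) *If $\varphi$ is satisfiable, then $\mathcal E$ has a 0–1 solution with exactly one 1 in each block.*

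(b) *If some $z\ge0$ satisfies every equation to within $\eta$, and has at most $K$ entries larger than $\eta$ in each block, then $\varphi$ is satisfiable.*

**Proof.** Let $\varphi$ have $\mu$ clauses and $\nu$ variables, where we may assume that $\nu$ is a power of 2. Choose a prime $Q$ with $\nu K^4+1<Q\le2\nu K^4+2$. An *interval* is a set obtained from $\{1,\dots,\nu\}$ by halving zero or more times. A *probe* is a pair $Y=(I,h)$, where $I$ is an interval and $h$ is a nonzero element of $\mathbb F_Q$. For a 0–1 vector $\xi$ defined at least on $I$, put

$$f_Y(\xi)=\sum_{i\in I}\xi_ih^i\in\mathbb F_Q.$$

Let $S$ be a nonempty set of at most eight probes. A *record* on $S$ is a map $\alpha:S\to\mathbb F_Q$ which obeys each of the following conditions whenever the probes named in it belong to $S$.

(R1) $\alpha(I,h)=\alpha(J,h)+\alpha(J',h)$, where $J$ and $J'$ are the halves of $I$.

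(R2) $\alpha(\{i\},1)\in\{0,1\}$.

(R3) $\alpha(\{i\},h)=h^i\alpha(\{i\},1)$.

(R4) For each clause, the values $\alpha(\{i\},1)$ of its variables satisfy it.

A restriction of a record is again a record. The system $\mathcal E$ has a variable $z_{S,\alpha}$ for each $S$ and each record $\alpha$ on $S$. Its equations are

$$\sum_\alpha z_{S,\alpha}=1\tag{4.1}$$

for each $S$, and

$$\sum_{\alpha:\,\alpha|_{S'}=\beta}z_{S,\alpha}+\sum_{\beta'\ne\beta}z_{S',\beta'}=1\tag{4.2}$$

for each nonempty $S'\subsetneq S$ and each record $\beta$ on $S'$. Each probe $Y$ has a block, formed by the variables $z_{\{Y\},\alpha}$. Let $N$ be the number of variables, and put $\eta=1/(100\mu\nu^2N)$. The construction has polynomial size.

For (a), let $\xi$ satisfy $\varphi$. On each $S$, give value 1 to the record $Y\mapsto f_Y(\xi)$ and value 0 to the others.

For (b), write $z_S[A]$ for the sum of $z_{S,\alpha}$ over the records with property $A$, and put $\rho=2N\eta$. Subtract (4.1) for $S'$ from (4.2), and sum over $\beta$. This shows that

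$$|z_S[A]-z_{S'}[A]|\le\rho\quad\text{whenever $A$ depends only on the probes in }S'\subseteq S.\tag{4.3}$$

Let $L(Y)$ be the set of values whose variables in the block of $Y$ exceed $\eta$. Then

$$|L(Y)|\le K,\qquad z_{\{Y\}}[\alpha(Y)\notin L(Y)]\le\rho.\tag{4.4}$$

We show that on each interval one probe nearly determines all the others.

*Claim. For each interval $I$ of size $2^t$ there are a probe $Y_I=(I,h_I)$ and a map $D_I:\mathbb F_Q\to\{0,1\}^I$ such that every probe $Y=(I',h)$ with $I'\subseteq I$ satisfies*

$$z_{\{Y_I,Y\}}\bigl[\alpha(Y)\ne f_Y\bigl(D_I(\alpha(Y_I))\bigr)\bigr]\le\epsilon_t,\qquad\text{where }\epsilon_t=3(4^t-1)\rho.$$

For $t=0$, take $h_I=1$ and let $D_I$ be the identity on $\{0,1\}$. The claim follows from (R2) and (R3).

For $t>0$, let $J$ and $J'$ be the halves of $I$. Let $X$ be the set of concatenations $D_J(a)D_{J'}(a')$ with $a\in L(Y_J)$ and $a'\in L(Y_{J'})$. Then $|X|\le K^2$. Two distinct members of $X$ have the same value of $f_{(I,h)}$ for at most $\nu$ values of $h$. Since $Q-1>\nu K^4$, there is an $h_I\neq0$ for which $f_{(I,h_I)}$ is injective on $X$. Let $D_I$ invert this injection, and define it arbitrarily elsewhere.

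Fix $Y$. The *checked* probes are $(J,h_I)$ and $(J',h_I)$, together with $(J,h)$ and $(J',h)$ if $Y=(I,h)$, or with $Y$ itself otherwise. Let $S$ consist of the checked probes and $Y_I,Y,Y_J,Y_{J'}$. Thus $|S|\le8$.

Call a record $\alpha$ on $S$ *sound* if $\alpha(Y_J)\in L(Y_J)$, $\alpha(Y_{J'})\in L(Y_{J'})$, and every checked probe $Z$ has $\alpha(Z)=f_Z(\xi)$, where

$$\xi=D_J(\alpha(Y_J))\,D_{J'}(\alpha(Y_{J'})).$$

There are at most four checked probes, each on a subinterval of $J$ or $J'$. By (4.3), (4.4) and induction, the unsound records have total weight at most $4\rho+4(\epsilon_{t-1}+\rho)$.

For a sound record, $\xi\in X$. Using (R1), we also have $\alpha(Y_I)=f_{Y_I}(\xi)$ and $\alpha(Y)=f_Y(\xi)$. Hence $D_I(\alpha(Y_I))=\xi$, and the event in the claim does not occur. One more use of (4.3) bounds the weight of that event by $4\epsilon_{t-1}+9\rho=\epsilon_t$. This proves the claim.

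Now take $I=\{1,\dots,\nu\}$, for which $\epsilon_t+\rho\le3\nu^2\rho$. Fix a clause, and let $S$ consist of $Y_I$ and the probes $(\{i\},1)$ of its variables. If $D_I(\alpha(Y_I))$ violates the clause, then by (R4) it disagrees with $\alpha$ on one of the latter probes. By the claim and (4.3),

$$z_{\{Y_I\}}\bigl[D_I(\alpha(Y_I))\text{ violates the clause}\bigr]\le9\nu^2\rho+\rho\le10\nu^2\rho.$$

The sum over all clauses is at most $10\mu\nu^2\rho=1/5$. The block of $Y_I$ has total weight at least $1-\eta$. So some value of $D_I$ satisfies every clause. □

**Theorem 4.2.** *There is a constant $c>0$ for which it is NP-hard to distinguish acyclic networks having an assignment of imbalance at most 1 from those in which every assignment has imbalance greater than $n^c$. This holds when lengths are polynomially bounded and every arc is fixed or free.*

**Proof.** Apply Lemma 4.1 with $K=|\varphi|$. Let $N$ be the number of variables of $\mathcal E$, put $M=(N+1)K/\eta$, and start with $H(\mathcal E,M)$.

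For each block add a module consisting of zigzags of width $M$ in series, one for each variable of the block. In the zigzag of $z_j$, fix the entrance arc to $a_0$ at length 0, and link the entrance arc to $a_M$ with $e_j$. The requirements on links are met. The size of the network is polynomial in $K$, so $K\ge n^c$ for some constant $c>0$.

Suppose that $\varphi$ is satisfiable, and take $z$ from Lemma 4.1(a). Give $e_j$ and all $e_{Cj}$ length $Mz_j$. In the zigzag of $z_j$, use (Z2) with $\Delta=Mz_j$. All lengths are integers, and linked arcs agree. Each new module has just one zigzag with $\Delta\ne0$, so its imbalance is 1. By Lemma 3.1, the network has imbalance at most 1.

Conversely, take an assignment of imbalance at most $K$, and define $z_j$ so that $e_j$ has length $Mz_j$. Linked arcs differ by at most $K$, and so do the two paths of an equation module. Hence $z$ satisfies every equation to within $(N+1)K/M=\eta$.

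In the module of a block, at most $K$ zigzags have paths of unequal lengths between their ends, because the differences are integers and they add. In each other zigzag, (Z1) shows that the entrance arc to $a_M$ has length 0. Its link then gives $z_j\le K/M\le\eta$. By Lemma 4.1(b), $\varphi$ is satisfiable. □

## 5. Rooted networks with tolerance one

Links need sources and sinks of their own, so they are not available in rooted networks. Zigzags alone still give an almost polynomial bound. We arrange them as in the series-parallel encoding of constraints by labelled cuts (cf. [15]).

We use the following theorem of Dinur, Fischer, Kindler, Raz and Safra [8]. For every $0<\kappa<1$ there are constants $D$ and $\gamma>0$ for which the next problem is NP-hard. The input consists of $N$ constraints, each on $D$ variables with values in $\{1,\dots,g\}$, where $g\le2^{O(\log^\kappa N)}$. One must tell whether all constraints can be satisfied, or at most a fraction $2^{-\gamma\log^\kappa N}$ of them.

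**Theorem 5.1.** *For every $0<\varepsilon<1$ it is NP-hard to distinguish rooted acyclic networks having an assignment of imbalance at most 1 from those in which every assignment has imbalance greater than $2^{\log^{1-\varepsilon}n}$. This holds when lengths are polynomially bounded and every arc is fixed or free.*

**Proof.** Take $1-\varepsilon<\kappa<1$ and an instance as above. We may assume that each constraint accepts some tuple. Put

$$K=\bigl\lfloor2^{(\gamma/2D)\log^\kappa N}\bigr\rfloor,\qquad M=2Kg^D+1.$$

The network has a single source $o$ and three kinds of parts.

- For each constraint $C$, with accepted tuples $\beta_1,\dots,\beta_r$, there are vertices $v_{C0},\dots,v_{Cr}$ and arcs $(o,v_{Ci})$. The first of these arcs is fixed at length 0, the last is fixed at length $M$, and the others are free.
- For each variable $Y$ there is a path $o=p_{Y0},p_{Y1},\dots,p_{Yg}$ of fixed arcs of length $M$.
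- Whenever the tuple $\beta_i$ of $C$ gives $Y$ the value $j$, there is a zigzag of width $M$ from $p_{Y,j-1}$ to $p_{Yj}$. It is attached by fixed arcs $(v_{C,i-1},a_0)$ and $(v_{Ci},a_M)$, both of length $(j-1)M$.

The size is polynomial in $N$, so $K\ge2^{\log^{1-\varepsilon}n}$ for large $N$.

Suppose that all constraints can be satisfied, and let $\beta_{i(C)}$ be the tuple used by $C$. We give the vertices times. The time of $p_{Yj}$ is $jM$. The time of $v_{Ci}$ is 0 for $i<i(C)$, and $M$ otherwise. In a zigzag belonging to $C,i,Y,j$, the vertices $a_t$ and $b_t$ have time $(j-1)M$ plus $0$, $t$ or $M$, according as $i$ is less than, equal to or greater than $i(C)$.

Give each free arc the difference of the times of its ends, which is a nonnegative integer. The fixed arcs also have this length, except for the arcs $(a_{t-1},b_t)$ of zigzags with $i=i(C)$, which are shorter by 1. For a variable $Y$ with value $j$, all such zigzags run from $p_{Y,j-1}$ to $p_{Yj}$. A path visits zigzags of at most one variable, so it contains at most one short arc. The imbalance is therefore at most 1.

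Conversely, take an assignment of imbalance at most $K$. Let $L(Y)$ be the set of $j$ for which the paths from $p_{Y,j-1}$ to $p_{Yj}$ do not all have the same length. Then $|L(Y)|\le K$.

Fix $C$, and let $\pi_i$ be the length of $(o,v_{Ci})$. Suppose that $\beta_i$ gives some $Y$ a value $j\notin L(Y)$. By (Z1), the vertices $a_0$ and $a_M$ of the corresponding zigzag are reached from $o$ by paths of equal length through $p_{Y,j-1}$. Comparing these with the paths through $v_{C,i-1}$ and $v_{Ci}$ gives $|\pi_i-\pi_{i-1}|\le2K$. This cannot hold for every $i$, since $\pi_r-\pi_0=M>2Kr$.

So each constraint accepts a tuple all of whose values lie in the lists $L(Y)$. Choose each variable uniformly from its list, or arbitrarily if the list is empty. The expected fraction of satisfied constraints is at least $K^{-D}>2^{-\gamma\log^\kappa N}$. This excludes the negative case. □

## 6. Minimization of the weighted maximum buffer

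We return to exact balancing of a rooted network without upper bounds, and to the question of [4]: minimize $\max_eq_ex_e$ over balanced assignments. The objective variable has arbitrary coefficients in the constraints, so this is not one of the mixed-integer dual network problems solved in [14]. As in the unweighted algorithm of [4], rounding a number counts as one operation.

We use three tools.

- Given integer upper bounds, a negative cycle computation finds a balanced assignment, or shows that none exists, in $O(mn)$ steps [4, Section 4].
- A balanced fractional assignment can be rounded, each buffer up or down, to a balanced assignment [4, Lemma 5.2].
- Suppose that some arcs have constant upper bounds and others have upper bounds $z/q_e$. Finding the least $z\ge0$ which admits a balanced fractional assignment is a cost to time ratio cycle problem. Megiddo's method solves it in $O(mn^2\log n)$ steps [10; 4, Section 5].

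Number the arcs of positive cost so that $q_1\ge\dots\ge q_f$, and let $z^*$ be the optimal value. Rounding the fractional optimum need not give an optimal solution, but it locates $z^*$ to within $q_1$. One feasibility test then determines $\lfloor z^*/q_1\rfloor$. With this bound imposed, the next fractional problem locates $z^*$ to within $q_2$, and so on.

**algorithm** Weighted Minmax;
**begin**
**for** $h=1,\dots,f$ **do**

1. Find the least $\zeta\ge0$ for which some balanced fractional assignment has $x_i\le u_i$ for $i<h$ and $q_ix_i\le\zeta$ for $h\le i\le f$.
2. Set $\bar\zeta:=\max\{\zeta,q_1u_1,\dots,q_{h-1}u_{h-1}\}$ and $a:=\lfloor\bar\zeta/q_h\rfloor+1$.
3. If some balanced assignment has $x_i\le\lceil aq_h/q_i\rceil-1$ for all $i\le f$, set $u_h:=a-1$. Otherwise set $u_h:=a$.

**endfor**;
Output a balanced assignment with $x_i\le u_i$ for all $i\le f$.
**end**

**Theorem 6.1.** *The algorithm solves the weighted min-max buffer assignment problem on a rooted network in $O(m^2n^2\log n)$ arithmetic operations, comparisons and roundings, on numbers of polynomial size.*

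**Proof.** We show by induction that $u_h=\lfloor z^*/q_h\rfloor$. An optimal assignment satisfies the constraints of step 1 with $z^*$ in place of $\zeta$, and $q_iu_i\le z^*$ for $i<h$. Hence $\bar\zeta\le z^*$.

Round the fractional assignment of step 1. The result has $q_ix_i\le\bar\zeta$ for $i<h$, and $q_ix_i<\zeta+q_i\le\bar\zeta+q_h$ for $h\le i\le f$. Therefore

$$\bar\zeta\le z^*<\bar\zeta+q_h,$$

and $\lfloor z^*/q_h\rfloor$ is $a-1$ or $a$. Step 3 tests exactly whether $z^*<aq_h$, so it makes the correct choice.

The final bounds are satisfied by precisely those assignments whose value is at most $z^*$. Thus the output is optimal. Each $u_h=\lfloor z^*/q_h\rfloor$ has polynomial size, and there are at most $m$ iterations, each dominated by step 1. □

## 7. Concluding remarks

The flow formulation of buffer assignment depends both on a root and on exact balance. If only the root is dropped, the problem becomes NP-hard, but the optimal cost can still be met with polylogarithmic imbalance. If one unit of tolerance is allowed, the imbalance that a polynomial algorithm can guarantee is polynomial in general, and at least almost polynomial in rooted networks, unless $\mathrm P=\mathrm{NP}$.

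Our bounds do not match, and three questions remain open. For tolerance 0, the best guarantee lies between $\log n$ and $\log^2n$. For tolerance 1, the best exponent lies between a small constant, which we have not tried to optimize, and $1/2$. Finally, we have not shown that Theorem 4.2 extends to rooted networks, where Corollary 2.3 gives imbalance $O(\sqrt n)$.

## References

[1] E. Amaldi and V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, Theoret. Comput. Sci. 209 (1998) 237–260.

[2] N. Bansal, H. Jiang, R. Meka, S. Singla and M. Sinha, Prefix discrepancy, smoothed analysis, and combinatorial vector balancing, in: Proceedings 13th Innovations in Theoretical Computer Science Conference (2022). (Related to Section 2: discrepancy of the paths of an acyclic graph, with no balance hypothesis.)

[3] L. Barto and M. Kozik, Combinatorial gap theorem and reductions between promise CSPs, in: Proceedings ACM-SIAM Symposium on Discrete Algorithms (2022) 1204–1220.

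[4] E. Boros, P.L. Hammer, M.E. Hartmann and R. Shamir, Balancing problems in acyclic networks, Discrete Appl. Math. 49 (1994) 77–93.

[5] E. Boros, P.L. Hammer and R. Shamir, A polynomial algorithm for balancing acyclic data flow graphs, IEEE Trans. Comput. 41 (1992) 1380–1385.

[6] P.R. Chang and C.S.G. Lee, A decomposition approach for balancing large-scale acyclic data flow graphs, IEEE Trans. Comput. 39 (1990) 34–46.

[7] E. Cohen, Size-estimation framework with applications to transitive closure and reachability, J. Comput. System Sci. 55 (1997) 441–453.

[8] I. Dinur, E. Fischer, G. Kindler, R. Raz and S. Safra, PCP characterizations of NP: toward a polynomially-small error-probability, Comput. Complexity 20 (2011) 413–504.

[9] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

[10] N. Megiddo, Combinatorial optimization with rational objective functions, Math. Oper. Res. 4 (1979) 414–424.

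[11] N.V. Shenoy, R.K. Brayton and A.L. Sangiovanni-Vincentelli, Minimum padding to satisfy short path constraints, in: Proceedings International Conference on Computer-Aided Design (1993) 156–161.

[12] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

[13] D.C. Wong, G. De Micheli and M.J. Flynn, Designing high-performance digital circuits using wave pipelining: algorithms and practical experiences, IEEE Trans. Comput.-Aided Design 12 (1993) 25–46.

[14] G. Zambelli, Mixed-integer dual network problems are solvable in strongly polynomial time, arXiv:2611.14045 (2026).

[15] P. Zhang, J.-Y. Cai, L. Tang and W. Zhao, Approximation and hardness results for label cut and related problems, J. Combin. Optim. 21 (2011) 192–208.
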